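# Arbitrarily Small Gradient Noise Can Trap Sign-based Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

signSGD with random reshuffling (SignRR) can fail when the component gradients disagree. We ask whether it must succeed when they almost agree: the objective is strongly convex, all components share its minimizer, and every component gradient has a tiny relative Euclidean error. We show that the answer changes at condition number $3+2\sqrt2$. Above this value, for every batch size and every positive noise level, there is a finite sum with quadratic average on which SignRR stays at distance at least one from the minimizer forever. This holds with high probability, from an open set of initial points, under the standard diminishing schedule with any sufficiently small initial step. The construction passes a small perturbation through a chain of oscillating coordinates, each stage of which amplifies it. Below $3+2\sqrt2$, a cubic potential gives convergence with a noise tolerance and a batch size that do not depend on the dimension.

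## 1 Introduction

Consider the finite-sum problem

$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=0}^{n-1}f_i(x). \tag{1.1}
$$

SignRR permutes the components in each epoch and steps along the coordinatewise signs of their negative gradients. Qin, Liu and Xu (2023) bound its stationarity error by a vanishing term plus an average of the alignment deficit

$$
\mathsf A(g,v):=\|g\|_1-\langle g,\operatorname{sign}(v)\rangle\le 2\|v-g\|_1, \tag{1.2}
$$

where $g$ is the full gradient and $v$ is the sampled gradient. They show that the deficit can persist for two quadratics with different minimizers. They also obtain convergence when the deficit is at most a fixed fraction, less than one, of $\|g\|_1$.

That last condition concerns the trajectory, and one would like to derive it from the objective. The natural candidate is small relative noise:

$$
\|\nabla f_i(x)-\nabla f(x)\|_2\le\epsilon\|\nabla f(x)\|_2\qquad\text{for all }i,x. \tag{1.3}
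$$

For ordinary gradient steps, any $\epsilon<1$ makes every sampled direction a descent direction. For signed steps, (1.2) gives this conclusion only when $\epsilon<1/(2\sqrt d)$. A single signed step can indeed go uphill in high dimension, by moving many coordinates whose derivatives are tiny. Under strong convexity, however, one might expect those derivatives to grow and correct the error. This leads to our question:

> *On a well-conditioned problem, does some dimension-independent noise level or batch size make SignRR converge?*

**Our main contributions** are the following.

- For every condition number above $\kappa_*:=3+2\sqrt2\approx5.83$, the answer is no (Theorem 3.3). The noise level and the batch size can both be prescribed arbitrarily. The components are strongly convex, share a minimizer, and have Hessians uniformly as close as desired to one constant matrix.
- For every condition number below $\kappa_*$, the answer is yes. An explicit dimension-independent batch size gives convergence when the component gradients vanish at the optimum, and a dimension-independent residual otherwise (Theorem 4.1). With small relative noise, the iterates converge for every batch size and every order (Proposition 4.2).

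**Notation.** We write $[k]=\{0,\dots,k-1\}$, $\operatorname{sign}(0)=0$, and $f_B=|B|^{-1}\sum_{i\in B}f_i$. An unmarked norm is the Euclidean norm or the corresponding operator norm. The all-ones vector is $\mathbf 1$.

## 2 Related Work

**Sign-based SGD.** Guarantees for plain signSGD typically use batches that grow with the horizon (Bernstein et al., 2018), symmetric unimodal noise (Bernstein et al., 2019; Chen and Wang, 2026), or sign-success probabilities above one half (Safaryan and Richtárik, 2021). Tao, Yu and Zhang (2026) prove matching finite-horizon bounds governed by the $\ell_1$ norm of the noise. Their hard objective is chosen after the horizon and stepsize.

The closest nonconvergence results are those of Karimireddy et al. (2019) and Qin et al. (2023). Their stochastic examples use batch size one and component gradients that differ substantially from the full gradient. Our example has arbitrarily small relative noise, and one objective works for all time. To our knowledge, this kind of failure has not been shown before.

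**Reshuffling and relative noise.** Ordinary random reshuffling admits dimension-independent guarantees (Mishchenko et al., 2020). SGD converges linearly on smooth strongly convex problems under the strong growth condition (Schmidt and Le Roux, 2013; Vaswani et al., 2019). Condition (1.3) implies mean-square strong growth with constant $1+\epsilon^2$, so our example has a growth constant arbitrarily close to the noiseless value.

**Relay systems.** Our construction borrows three ideas from control and stochastic approximation. A fast input can change the average response of a sign nonlinearity (Zames and Shneydor, 1976). A controller can be built recursively by treating state variables as inputs (Krstić et al., 1995). Stochastic iterations with small steps can be captured by an attractor of their mean dynamics (Benaïm, 1999). We prove the versions we need.

## 3 When Small Noise Is Not Enough for SignRR

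### 3.1 The mini-batch SignRR algorithm

Let $n=mb\ge2$, where $b$ is the batch size. The case $b=1$ is the method of Qin et al. (2023).

> **Algorithm 1 (SignRR with batch size $b$).** For epochs $t=0,1,\dots$:
>
> 1. Draw a fresh uniform permutation of $[n]$, cut it into batches $B_t^0,\dots,B_t^{m-1}$ of size $b$, and set $x_t^0=x_t$.
> 2. For $i\in[m]$, set $x_t^{i+1}=x_t^i-\gamma_t^i\operatorname{sign}(\nabla f_{B_t^i}(x_t^i))$.
> 3. Set $x_{t+1}=x_t^m$.

Write $S_t=\sum_i\gamma_t^i$ for the total step in epoch $t$. The standard diminishing schedule is

$$
\gamma_t^i=\frac{\gamma_0}{\sqrt{mt+i+1}}. \tag{3.1}
$$

**Assumption 3.1.** The average $f$ is $\mu$-strongly convex and $L$-smooth, with $\mu>0$ and minimizer $x_*$.

**Assumption 3.2.** For every $i$, the map $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.

Set

$$
c:=\frac{L+\mu}2,\qquad \sigma_*^2:=\frac1n\sum_i\|\nabla f_i(x_*)\|^2.
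$$

When $\sigma_*=0$, the two assumptions imply (1.3) with $\epsilon=\delta/\mu$.

### 3.2 Nonconvergence at every noise level and batch size

**Theorem 3.3.** *Let $L/\mu>3+2\sqrt2$. There is a constant $R_0$, depending only on $\mu$ and $L$, with the following property. For every $\delta>0$ and every integer $b\ge1$, there exist a dimension $d$, a multiple $n$ of $b$, components $f_i\in C^\infty(\mathbb R^d)$, a nonempty open ball $\mathcal U\subset\{\|x\|\le R_0+1\}$, and $c_0>0$ such that:*

1. *Every $f_i$ is $\mu$-strongly convex, $L$-smooth, and minimized at $0$. The average $f$ is quadratic, and $\|\nabla^2f_i(x)-\nabla^2f\|\le\delta$ for all $i,x$.*
2. *For all sufficiently small $\gamma_0>0$ and all $x_0\in\mathcal U$, Algorithm 1 with schedule (3.1) satisfies*

$$
\Pr\bigl(\|x_t^i\|\ge1\text{ for all }t\ge0,\ i\in[m]\bigr)\ge1-e^{-c_0/\gamma_0}. \tag{3.2}
$$

On the event in (3.2), every iterate has gradient norm at least $\mu$. By contrast, every ordinary component-gradient step with stepsize $1/L$ contracts the distance to the optimum by a factor at most $1-\mu/L$.

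### 3.3 Why the constant $3+2\sqrt2$ appears

We describe the mechanism informally here and give the proof in Appendix A.

Suppose we want to steer a coordinate whose partial derivative has size up to $G$. Overriding its sign directly takes a gradient perturbation of size about $G$. Instead, split the coordinate into many copies. Couple the deviations $z$ between the copies to new variables $u$ through

$$
\frac{\alpha+2\beta}2\|z\|^2-\beta\langle z,u\rangle+\frac\alpha2\|u\|^2. \tag{3.3}
$$

If $\|u\|$ is slightly above $G/\beta$, then $u$ can impose any nearly balanced sign pattern on the copies. Rapid switching among these patterns steers their mean and keeps $z$ close to zero.

We must now steer $u$, whose gradient has norm about $(\alpha/\beta)G$. This is an easier task when $\alpha<\beta$. The Hessian of (3.3) has eigenvalues $\alpha+\beta\pm\sqrt2\beta$, and their ratio at $\alpha=\beta$ is $3+2\sqrt2$.

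Each repetition adds an orthogonal block to the Hessian, so the condition number does not grow. After enough repetitions, sampling noise of size $\delta$ can steer the last block.

**Relation to prior analyses.** If $\sigma_*=0$ and $\delta<\mu/(2\sqrt d)$, then (1.2) gives the relative alignment condition of Qin et al. (2023). The example therefore needs $d\ge\mu^2/(4\delta^2)$. Theorem 3.3 shows that, above $\kappa_*$, no analysis can remove the dimension from this smallness requirement.

## 4 A Matching Guarantee below the Threshold

We measure progress by $V(x):=\frac13\|x-x_*\|_3^3$. A signed step changes $V$, to first order, by a signed sum of squared coordinates. The cost of incorrect signs can therefore be bounded in the Euclidean norm. Define

$$
\nu_b:=\frac{n-b}{b(n-1)}\le\frac1b,\qquad
\chi_b:=c-\sqrt{\frac{(L-\mu)^2}2+2\nu_b\delta^2}.
$$

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold and $\chi_b>0$. For any positive deterministic stepsizes, with sums over $t\in[T]$,*

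$$
\left(\frac{\sum_tS_t\,\mathbb E\|x_t-x_*\|^2}{\sum_tS_t}\right)^{1/2}
\le\frac{\sqrt{\nu_b}\,\sigma_*}{\chi_b}
+\sqrt{\frac{2cV(x_0)}{\chi_b\sum_tS_t}}
+\frac{5(L+\delta)\sqrt d}{\chi_b}\sqrt{\frac{\sum_tS_t^3}{\sum_tS_t}}. \tag{4.1}
$$

*If $L/\mu<3+2\sqrt2$, then $\chi_b>0$ whenever*

$$
b>\frac{8\delta^2}{6L\mu-L^2-\mu^2}. \tag{4.2}
$$

Under (3.1), the last two terms of (4.1) are $O(T^{-1/4})$. The dimension affects the speed of convergence, but neither the residual nor the required batch size. The components need not be convex.

**Proposition 4.2 (Pathwise convergence).** *Suppose Assumptions 3.1 and 3.2 hold, $\sigma_*=0$, and*

$$
\vartheta:=1-2\left(\frac{L-\mu+2\delta}{L+\mu}\right)^2>0.
$$

*Then schedule (3.1) gives $\|x_t-x_*\|=O(t^{-1/2})$ for every $\gamma_0>0$, every initial point, and every sequence of batches.*

**Remark 4.3.** The condition $\vartheta>0$ holds for some $\delta>0$ exactly when $L/\mu<\kappa_*$. Hence the constant in Theorem 3.3 cannot be lowered for any batch size.

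**Remark 4.4.** The counterexample of Qin et al. (2023) has components $\frac12(x+2)^2$ and $\frac12(x-1)^2$. For it, the residual in (4.1) with $b=1$ is $3/2$. This is exactly the radius of the interval $(-2,1)$ on which the two signs cancel.

## 5 Conclusions

Dimension-independent robustness of SignRR to relative noise holds below condition number $3+2\sqrt2$ and fails above it, for every fixed batch size. The failure persists with a common minimizer and nearly identical Hessians.

Our counterexample is qualitative. We give no explicit upper bound on $d$ or $n$, and the construction makes both very large. We leave open the optimal dependence of the noise tolerance on $d$, the boundary case $L/\mu=\kappa_*$, and whether every component can be taken quadratic.

## A Proofs of the Main Results

We begin with two scalar lemmas. The first is used for the counterexample and the second for the upper bound.

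**Lemma A.1 (Approximate relaxation).** *Let $\Lambda,\varepsilon>0$, and let $e$ be continuous on $[0,s_1]$ with $|e(0)|\le\varepsilon$. Suppose*

$$
\Bigl|e(s')-e(s)+\Lambda\int_s^{s'}e\Bigr|\le\varepsilon\qquad\text{whenever }0\le s'-s\le1/\Lambda.
$$

*Then $|e|\le2\varepsilon$ on $[0,s_1]$.*

*Proof.* If $e(s')>\varepsilon$, let $s$ be the last earlier time at which $e=\varepsilon$. Split $[s,s']$ into $\lceil\Lambda(s'-s)\rceil$ equal pieces and sum the hypothesis over them. Since $e\ge\varepsilon$ on $[s,s']$,

$$
e(s')-\varepsilon\le\varepsilon\lceil\Lambda(s'-s)\rceil-\varepsilon\Lambda(s'-s)\le\varepsilon.
$$

Apply the same argument to $-e$. ∎

**Lemma A.2 (Cubic sign inequality).** *For $x,e,\zeta\in\mathbb R$ and $0<\tau<1$,*

$$
x|x|\operatorname{sign}(x+e+\zeta)\ge x^2-\frac{(\zeta-\tau x)^2}{\tau(1+\tau)}-\frac{2e^2}{1-\tau^2}.
$$

*For $\tau=1$ and $e=0$, the inequality holds with the last term omitted.*

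*Proof.* If $x(x+e+\zeta)>0$, the left side is $x^2$. Otherwise $|(\zeta-\tau x)+e|\ge(1+\tau)|x|$, and Cauchy–Schwarz gives

$$
(1+\tau)x^2\le\frac{(\zeta-\tau x)^2}{2\tau}+\frac{e^2}{1-\tau}.
$$

The right side of the claim is then at most $-x^2$. The case $\tau=1$, $e=0$ is the same. ∎

### A.1 Proof of Theorem 3.3

Fix $\delta_0>0$ such that $\mu'=\mu+\delta_0$ and $L'=L-\delta_0$ satisfy $L'/\mu'>\kappa_*$. We may assume $\delta\le\delta_0$. Set

$$
\beta=\frac{L'-\mu'}{2\sqrt2},\qquad\alpha=c-\beta.
$$

Then $\alpha\in[\mu',L']$, $\alpha<\beta$, and the Hessian of (3.3) has eigenvalues $\mu'$ and $L'$. Since $\alpha<\beta$, we can fix an odd integer $q\ge3$ and numbers $a,\varrho>0$ with

$$
\beta a(1-1/q)>1,\qquad\alpha a<\varrho<1. \tag{A.1}
$$

These constants depend only on $\mu$ and $L$.

We first work with continuous-time systems in which some coordinates may be steered freely.

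**Definition A.3.** A *relay system* consists of a quadratic form $Q$ on $\mathbb R^D$ with Hessian spectrum in $[\mu',L']$, a starting point $X^\circ$, and a partition of the coordinates into two types:

- each *signed* coordinate $j$ has a speed $v_j\in\mathbb N^+$;
- each *free* coordinate $l$ has a smooth velocity $F_l(\theta,X)$ that is $1$-periodic in $\theta$.

An *$\varepsilon$-path* is a continuous pair $(\theta,X)$ on an interval $[0,s_1]$ satisfying the following, where $0\le s'-s\le1$:

- **(a)** $\|X(0)-X^\circ\|_\infty\le\varepsilon$.
- **(b)** $|\theta(0)|\le\varepsilon$ and $|\theta(s')-\theta(s)-(s'-s)|\le\varepsilon$.
- **(c)** For each free $l$, $\ |X_l(s')-X_l(s)-\int_s^{s'}F_l(\theta,X)|\le\varepsilon$.
- **(d)** Each signed $X_j$ is $v_j$-Lipschitz, and $\dot X_j=-v_j\operatorname{sign}(\partial_jQ(X))$ at almost every time when $|\partial_jQ(X)|>\varepsilon$.

The system is *autonomous* if no $F_l$ depends on $\theta$. In that case we omit $\theta$ and (b).

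A compact set $\Omega$ is a *trap* if, for some $\varepsilon>0$, $X$ stays in $\Omega$ along every $\varepsilon$-path. The trap has *load* $G$ if there are numbers $G_l>\max_\Omega|\partial_lQ|$, one for each free coordinate, with $\sum_lG_l^2=G^2$.

Given such a trap, let $\Omega^+$ be a compact neighborhood of $\Omega$, within distance $1/4$ of it, on which $|\partial_lQ|\le G_l$ for all free $l$.

We will use the following *first-exit argument*. Suppose a continuous path starts in a closed set $\mathcal K$, and lies in the interior of $\mathcal K$ on every initial interval on which it lies in $\mathcal K$. Then it never leaves $\mathcal K$.

**Lemma A.4 (Reducing the load).** *If a relay system has a trap in $\{1\le\|X\|^2\le R^2\}$ with load $G$, then some relay system has a trap in $\{1\le\|X\|^2\le R^2+5a^2G^2\}$ with load $\varrho G$.*

*Proof.* Let $\Omega$ and $\varepsilon$ belong to the given system.

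*The new quadratic.* Keep the signed coordinates and their speeds. Replace each free $X_l$ by signed coordinates $y_l\in\mathbb R^q$, and add free coordinates $u_l\in\mathbb R^q$. With $P=I-\mathbf1\mathbf1^\top/q$, write

$$
X_l=q^{-1/2}\langle\mathbf1,y_l\rangle,\qquad z_l=Py_l,
$$

and define

$$
Q'=Q(X)+\sum_l\left[\frac{\alpha+2\beta}2\|z_l\|^2-\beta\langle z_l,u_l\rangle+\frac\alpha2\|u_l\|^2\right].
$$

The variables $X$, $(z_l,Pu_l)$ and $(I-P)u_l$ give an orthogonal decomposition. The corresponding Hessian blocks are $\nabla^2Q$, the Hessian of (3.3), and $\alpha$. Thus the spectrum remains in $[\mu',L']$. Moreover,

$$
\nabla_{y_l}Q'=\frac{\partial_lQ(X)}{\sqrt q}\mathbf1+(\alpha+2\beta)z_l-\beta Pu_l,\qquad
\nabla_{u_l}Q'=\alpha u_l-\beta z_l. \tag{A.2}
$$

Let $\mathcal P=\{p\in\{-1,1\}^q:|\sum_jp_j|=1\}$ and $a_l=aG_l/\sqrt q$. Every $p\in\mathcal P$ satisfies $p_j(Pp)_j\ge1-1/q$. By (A.1) and (A.2), we can choose $0<\eta\le\min_la_l$ so that, for all $l$, $j$ and $p\in\mathcal P$,

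$$
X\in\Omega^+,\quad\|z_l\|_\infty\le\eta,\quad\|u_l-a_lp\|_\infty\le\eta
\quad\Longrightarrow\quad p_j\,\partial_{y_{lj}}Q'<-\eta, \tag{A.3}
$$

and also

$$
\alpha(a_l+\eta)+\beta\eta<\varrho G_l/\sqrt q. \tag{A.4}
$$

Put $\mathcal K=\{(X,z):X\in\Omega^+,\ \|z\|_\infty\le\eta\}$.

*A switching signal.* The set $\mathcal P$ is symmetric. It spans $\mathbb R^q$, because swapping opposite entries produces all differences of two basis vectors, and each pattern has nonzero sum. Hence $\Sigma=|\mathcal P|^{-1}\sum_ppp^\top$ is invertible. The affine weights

$$
\omega_p(w)=\frac{1+\langle\Sigma^{-1}w,p\rangle}{|\mathcal P|}
$$

satisfy $\sum_p\omega_p(w)=1$ and $\sum_p\omega_p(w)p=w$. They are positive on a closed ball $\mathcal W$ around $0$.

Divide $[0,1]$ into consecutive intervals $I_p(w)$ of lengths $\omega_p(w)$. For a smooth $1$-periodic probability density $K$, let

$$
\Pi(\phi,w)=\sum_pp\int_{I_p(w)}K(\phi-\phi')\,d\phi'.
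$$

The endpoints are affine in $w$, so with oriented integrals $\Pi$ is smooth on all of $\mathbb R\times\mathbb R^q$. Given $\iota>0$, take $K$ sufficiently concentrated near the integers. Then, for $w\in\mathcal W$,

$$
\|\Pi\|_\infty\le1,\qquad\int_0^1\Pi\,d\phi=w,\qquad\int_0^1\operatorname{dist}_\infty(\Pi,\mathcal P)\,d\phi\le\iota. \tag{A.5}
$$

*The new velocities.* We want $y_l$ to have average velocity

$$
W_l=q^{-1/2}F_l(\theta,X)\mathbf1-z_l.
$$

Give every $y_{lj}$ an integer speed $v$ so large that $W_l/v\in\mathcal W$ for all $l$, $\theta$ and $(X,z)\in\mathcal K$. For integers $M,\Lambda\ge1$, give $u_l$ the velocity

$$
\Lambda(u_l^*-u_l),\qquad\text{where }u_l^*=a_l\Pi(M\theta,W_l/v).
$$

The starting point has $X=X^\circ$, $z=0$, and $u=u^*$ evaluated there at $\theta=0$.

*The new trap.* We choose $\iota,M,\Lambda,\varepsilon'$ in this order. Constants $C$ do not depend on these parameters, except as shown by subscripts. Consider an $\varepsilon'$-path of the new system, on an initial interval where $(X,z)\in\mathcal K$.

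The pair $(X,z)$ is a linear function of signed coordinates, so it is $C$-Lipschitz in time. Together with (b), this shows that $u^*$ changes by at most $C_{\iota,M}(1/\Lambda+\varepsilon')$ during time $1/\Lambda$. Conditions (a)–(c) and Lemma A.1, applied to $u-u^*$, give

$$
\|u-u^*\|_\infty\le C_{\iota,M}(1/\Lambda+\varepsilon')\le\eta/2 \tag{A.6}
$$

for large $\Lambda$ and small $\varepsilon'\le\eta$.

Abbreviate $\Pi_l=\Pi(M\theta,W_l/v)$. If $\|\Pi_l-p\|_\infty\le\eta/(2a_l)$ for some $p\in\mathcal P$, then (A.3), (A.6) and (d) force $\dot y_l=vp$. In all cases $\|\dot y_l\|_\infty\le v$. Therefore, almost everywhere,

$$
\|\dot y_l-v\Pi_l\|_\infty\le C\operatorname{dist}_\infty(\Pi_l,\mathcal P). \tag{A.7}
$$

Split an interval $[s,s']$ of length at most one into pieces of length $1/M$ and one shorter remainder. On each full piece, $M\theta$ is within $M\varepsilon'$ of a linear function traversing one period, and $W_l$ changes by at most $C(1/M+\varepsilon')$. Both $\Pi$ and $\operatorname{dist}_\infty(\Pi,\mathcal P)$ are $C_\iota$-Lipschitz. The remainder contributes at most $C/M$. Integrating (A.7) and using (A.5) on each full piece yields

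$$
\Bigl\|y_l(s')-y_l(s)-\int_s^{s'}W_l\Bigr\|_\infty\le C\iota+C_\iota(1/M+M\varepsilon'). \tag{A.8}
$$

Choose the parameters so that both $\varepsilon'$ and the right side of (A.8) are at most $\min\{\varepsilon/\sqrt q,\ \eta/8\}$.

Taking the inner product with $\mathbf1/\sqrt q$ in (A.8) gives condition (c) for the old system. Conditions (a) and (b) are inherited. So is (d), since $\partial_jQ'=\partial_jQ$ for the old signed coordinates. Thus $(\theta,X)$ is an $\varepsilon$-path of the old system, and $X\in\Omega$.

Applying $P$ in (A.8) at most doubles the error, and $PW_l=-z_l$. Lemma A.1 then gives $\|z\|_\infty\le\eta/2$. By the first-exit argument, these conclusions hold along the whole path. Consequently,

$$
\Omega'=\{X\in\Omega,\ \|z\|_\infty\le\eta,\ \|u_l\|_\infty\le a_l+\eta\text{ for all }l\}
$$

is a trap. Its load is $\varrho G$ by (A.2) and (A.4). On it, $\|z\|^2+\|u\|^2\le5q\sum_la_l^2=5a^2G^2$, which gives the norm bound. ∎

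**Lemma A.5 (An autonomous trap with small load).** *There is $R_0$, depending only on $\mu$ and $L$, such that autonomous relay systems exist with traps in $\{1\le\|X\|\le R_0\}$ and arbitrarily small load.*

*Proof.* Start with one free coordinate, $Q=\alpha X^2/2$, $F=2-X$ and $X^\circ=2$. By Lemma A.1 with $\varepsilon=1/2$, the interval $[1,3]$ is a trap with load $4\alpha$. Applying Lemma A.4 $k$ times gives load $4\alpha\varrho^k$ and a trap in $\{1\le\|X\|\le R_0-1\}$, where

$$
R_0=1+\sqrt{9+\frac{80a^2\alpha^2}{1-\varrho^2}}.
$$

It remains to generate $\theta$ within the system. Add two free coordinates $\zeta=r(\cos2\pi\theta,\sin2\pi\theta)$, started at $(r_0,0)$ with $0<r_0\le1/2$. Add $\alpha\|\zeta\|^2/2$ to $Q$. On $\{r\ge r_0/4\}$, give $\zeta$ the velocity field $H$ described by

$$
\dot r=r_0-r,\qquad\dot\theta=1,
$$

and evaluate the old velocities at the angle $\theta$ of $\zeta$. This is well defined by periodicity. Extend all velocities smoothly using a cutoff near $\zeta=0$.

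Consider an $\varepsilon'$-path while $r_0/2\le r\le2r_0$. Choose $\theta$ continuously, with $\theta(0)=O(\varepsilon')$. For fixed $s$ and $s\le s'\le s+1$, the curve

$$
\tilde\zeta(s')=\zeta(s)+\int_s^{s'}H(\zeta)
$$

is within $O(\varepsilon')$ of $\zeta$, by (c). Its derivative is therefore $H(\tilde\zeta)+O(\varepsilon')$. Writing this equation in polar coordinates, integrating, and returning to $\zeta$ gives

$$
\theta(s')-\theta(s)=s'-s+O(\varepsilon'),\qquad r(s')-r(s)=\int_s^{s'}(r_0-r)+O(\varepsilon').
$$

Lemma A.1 gives $r=r_0+O(\varepsilon')$. For small $\varepsilon'$, the path thus never leaves the annulus, and $(\theta,X)$ is an $\varepsilon$-path of the old system. Hence $\Omega\times\{\|\zeta\|\le2r_0\}$ is a trap. The squared load increases by at most $18\alpha^2r_0^2$. Take $k$ large and $r_0$ small. ∎

We now realize such a system as a run of SignRR. Take the system of Lemma A.5, with trap $\Omega$, tolerance $\varepsilon$, and a load $G\le\alpha/2$ to be specified in Step 1. Fix an integer multiple $A$ of $b\alpha$ such that

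$$
A\ge1+(10b+1)G_l+\alpha\max_{\Omega^+}|F_l|\qquad\text{for every free }l. \tag{A.9}
$$

Let $N$ be a large perfect square. Below, $O(\cdot)$ may depend on the system, $b$ and $A$, but not on $N$, $n$ or $\gamma_0$. After fixing $N$ and $n$, we take $\gamma_0$ and the radius of $\mathcal U$ small.

**Step 1: the components.** Replace each free coordinate $X_l$ by coordinates $y_{lk}$, $k\in[N]$, and write

$$
Y_{lk}=\sqrt N\,y_{lk},\qquad X_l=\frac1N\sum_kY_{lk},\qquad Z_{lk}=Y_{lk}-X_l.
$$

Let $w$ collect the signed coordinates and all $y_{lk}$. Then $\|w\|^2=\|X\|^2+N^{-1}\sum_{l,k}Z_{lk}^2$, so

$$
\tilde Q(w)=Q(X)+\frac\alpha{2N}\sum_{l,k}Z_{lk}^2
$$

has Hessian spectrum in $[\mu',L']$.

Choose a rational $p$ within $N^{-2}$ of $1-2^{-1/b}$. A random label $(\xi,k,r)$ has three independent entries:

- $\xi$ is Bernoulli with mean $p$;
- $k$ is uniform on $[N]$;
- $r$ is uniform on the midpoints of $N$ equal subintervals of $[-1,1]$.

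Choose a multiple $n\ge N^2$ of $b$ and labels $(\xi_i,k_i,r_i)_{i\in[n]}$ having exactly this empirical distribution. With $h_l=-\partial_lQ-\alpha F_l$, define

$$
\phi_i(w)=b\sum_l\left[10G_l(\xi_i-p)X_l+\frac{Z_{lk_i}}N\bigl(Ar_i+h_l(X)\bigr)\right].
$$

These functions average to zero, because $\mathbb E\xi=p$ and $\sum_kZ_{lk}=0$.

Fix a smooth cutoff $\psi$ that equals one on $[1/2,R_0+1]$ and vanishes outside $(1/4,R_0+2)$. Set

$$
\tilde f_i(w)=\tilde Q(w)+\psi(\|w\|)\phi_i(w).
$$

The first part of $\phi_i$ is linear, with gradient norm at most $10bG$. The linear function $Z_{lk}/N$ has gradient norm at most $N^{-1/2}$, and $w\mapsto X$ has norm one. The first two derivatives of $\psi(\|w\|)$ are bounded independently of the dimension. Hence

$$
\|\nabla^2\tilde f_i-\nabla^2\tilde Q\|\le C_0bG+O(N^{-1/2})
$$

everywhere, with $C_0$ depending only on $R_0$ and $\psi$. We choose the system so that $C_0bG\le\delta/2$. For large $N$, the bound is at most $\delta$.

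**Step 2: implementing the speeds.** Assign each $y_{lk}$ the integer speed $A\sqrt N/(b\alpha)$, so that every coordinate $w_j$ has an integer speed $v_j$. Represent $w_j$ by a block of $v_j^2$ coordinates of $x$, with $w_j$ equal to their sum divided by $v_j$. This defines $w=Ex$ with $EE^\top=I$. Put

$$
f_i(x)=\tilde f_i(Ex)+\frac\alpha2\|(I-E^\top E)x\|^2.
$$

The average is a quadratic form with Hessian spectrum in $[\mu',L']$. Each $f_i$ agrees with it near $0$ and has Hessian within $\delta\le\delta_0$ of it. This proves part 1.

For a coordinate $x_{j,e}$ in block $j$, with block mean $\bar x_j$,

$$
\partial_{j,e}f_B(x)=v_j^{-1}\partial_j\tilde f_B(w)+\alpha(x_{j,e}-\bar x_j). \tag{A.10}
$$

A step of size $\gamma$ changes $w_j$ by $-\gamma v_j$ times the average sign in the block. By (A.10), a larger coordinate in a block receives a sign at least as large. Thus a difference $\Delta\ge0$ within a block moves into $[\Delta-2\gamma,\Delta]$. The spread of a block never exceeds the larger of its initial spread and $2\gamma_0$.

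Let $w^\circ$ correspond to $X=X^\circ$ and $Z=0$, and let $\mathcal U$ be a small ball around $E^\top w^\circ$. Its center has norm at most $R_0$. Shrinking $\mathcal U$ and $\gamma_0$ makes the last term of (A.10), and the motion within any epoch, as small as we wish.

**Step 3: the mean update.** Let

$$
\mathcal K=\{w:X\in\Omega^+,\ \alpha|Z_{lk}|\le G_l\text{ for all }l,k\}.
$$

On $\mathcal K$ we have $3/4\le\|w\|\le R_0+3/4$, so the cutoff equals one nearby. For a batch $B$, put $\Xi=\sum_{i\in B}(\xi_i-p)$. Direct differentiation gives, on $\mathcal K$,

$$
\partial_j\tilde f_B=\partial_jQ(X)+O(1/N)\qquad\text{for signed }j, \tag{A.11}
$$

and $\sqrt N\,\partial_{y_{lk}}\tilde f_B=T_{lk}+O(1/N)$, where

$$
T_{lk}=\partial_lQ+\alpha Z_{lk}+10G_l\Xi+\sum_{i\in B:\,k_i=k}(Ar_i+h_l).
$$

We claim that, for a uniform batch and any fixed constant $C$,

$$
\mathbb E\operatorname{sign}(T_{lk}\pm C/N)=\frac{b\alpha}{AN}(Z_{lk}-F_l)+O(N^{-2}). \tag{A.12}
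$$

Replacing the batch by $b$ independent labels costs at most $b^2/n=O(N^{-2})$ in total variation. For independent labels there are three cases.

- *No label has $k_i=k$.* Since $b(1-2^{-1/b})\in[1/2,\log2]$, we have $bp\in[0.3,0.7]$ for large $N$. Thus $|10G_l\Xi|\ge3G_l$, whereas $|\partial_lQ+\alpha Z_{lk}|\le2G_l$. The sign is therefore that of $\Xi$. It is negative with probability $(1-p)^b=\frac12+O(N^{-2})$, so its mean is $O(N^{-2})$.
- *Exactly one label has $k_i=k$.* This has probability $b/N+O(N^{-2})$, and then $T_{lk}=Ar_i+\alpha(Z_{lk}-F_l)+10G_l\Xi$. For $|y|\le A$, we have $\mathbb E\operatorname{sign}(Ar_i+y)=y/A+O(1/N)$. By (A.9) and $\mathbb E\Xi=0$, the conditional mean is $\alpha(Z_{lk}-F_l)/A+O(1/N)$.
- *At least two labels have $k_i=k$.* This has probability $O(N^{-2})$.

Adding the cases proves (A.12).

Let $\mathcal H_t$ be the history before epoch $t$, and suppose $w_t:=Ex_t\in\mathcal K$. By Step 2, every sign used in the block of $y_{lk}$ during this epoch lies between $\operatorname{sign}(T_{lk}-C/N)$ and $\operatorname{sign}(T_{lk}+C/N)$, for a fixed $C$. Here $T_{lk}$ is evaluated at $w_t$ and the current batch. Given $\mathcal H_t$, each batch is marginally uniform. Hence the change $\Delta_t$ of $Y_{lk}$ over the epoch satisfies

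$$
\mathbb E[\Delta_t\mid\mathcal H_t]=S_t\bigl(F_l-Z_{lk}+O(1/N)\bigr),\qquad|\Delta_t|\le\frac{AN}{b\alpha}S_t, \tag{A.13}
$$

with $F_l-Z_{lk}$ evaluated at $w_t$. No independence between batches in an epoch is needed.

**Step 4: trapping for all time.** For each $(l,k)$, define the martingale differences

$$
M_t=\bigl(\Delta_t-\mathbb E[\Delta_t\mid\mathcal H_t]\bigr)\mathbb I\{w_t\in\mathcal K\}.
$$

Consider the longest run of epochs that starts at $t_0$ and has total step at most one. Since $S_t$ decreases, this run satisfies

$$
\sum_tS_t^2\le S_{t_0}\le\frac{m\gamma_0}{\sqrt{t_0+1}}.
$$

By the maximal Azuma–Hoeffding inequality, some partial sum of the $M_t$ along this run exceeds $1/N$ in absolute value with probability at most $2\exp(-c_1\sqrt{t_0+1}/\gamma_0)$. Here $c_1>0$ does not depend on $t_0$, $\gamma_0$ or $x_0$. Sum over $t_0,l,k$. For small $\gamma_0$ and some $c_0>0$, with probability at least $1-e^{-c_0/\gamma_0}$ no such excess occurs. We work on this event.

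Interpolate the iterates linearly, giving a step of size $\gamma$ duration $\gamma$. Consider an initial interval on which $w\in\mathcal K$. Summing (A.13) gives, for $0\le s'-s\le1$,

$$
Y_{lk}(s')-Y_{lk}(s)=\int_s^{s'}\bigl(F_l(X)-Z_{lk}\bigr)+O(1/N). \tag{A.14}
$$

Indeed, the martingale contributes at most $1/N$. The two possible partial epochs and the Riemann-sum error contribute at most $1/N$ when $\gamma_0$ is small.

For large $N$, averaging (A.14) over $k$ gives condition (c) for $X$. Condition (a) holds because $\mathcal U$ is small. By (A.11) and Step 2, whenever $|\partial_jQ(X)|>\varepsilon$, all signs in the block of a signed coordinate $j$ equal $\operatorname{sign}(\partial_jQ(X))$. This gives (d). Thus $X$ is an $\varepsilon$-path and lies in $\Omega$.

Subtracting the average over $k$ from (A.14) gives

$$
Z_{lk}(s')-Z_{lk}(s)+\int_s^{s'}Z_{lk}=O(1/N).
$$

We may assume $|Z_{lk}(0)|\le1/N$. Lemma A.1 then yields $Z_{lk}=O(1/N)$, so $\alpha|Z_{lk}|<G_l$ for large $N$. Hence $w$ lies in the interior of $\mathcal K$, and the first-exit argument shows that it never leaves. At every iterate,

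$$
\|x\|\ge\|w\|\ge\|X\|\ge1,
$$

which proves (3.2). ∎

### A.2 Proof of Theorem 4.1

Translate so that $x_*=0$. We use three elementary facts.

First, smoothness and strong convexity give $(L+\mu)\langle\nabla f(x),x\rangle\ge L\mu\|x\|^2+\|\nabla f(x)\|^2$ (Nesterov, 2004, Theorem 2.1.12). Equivalently,

$$
\|\nabla f(x)-cx\|\le\frac{L-\mu}2\|x\|. \tag{A.15}
$$

Second, if vectors $a_i$ sum to zero, their mean over a uniform batch has second moment $\nu_b\,n^{-1}\sum_i\|a_i\|^2$ (see Mishchenko et al., 2020, Lemma 1).

Third, $\partial_jV(x)=x_j|x_j|$, and Taylor's theorem in each coordinate gives

$$
V(x+y)\le V(x)+\langle\nabla V(x),y\rangle+S^2\sqrt d\,\|x\|+\frac{dS^3}3\qquad\text{if }\|y\|_\infty\le S. \tag{A.16}
$$

Set

$$
\tau=\frac{\chi_b}c,\qquad R=\frac{\sqrt{\nu_b}\,\sigma_*}{\chi_b},\qquad u_t=\frac{(L+\delta)\sqrt d\,S_t}{\chi_b},\qquad r_t=\|x_t\|.
$$

For $B=B_t^i$, decompose $\nabla f_B(x_t^i)=c(x_t+e+\zeta+h)$, where

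$$
e=\frac{\nabla f_B(x_t)-\nabla f_B(0)}c-x_t,\qquad
\zeta=\frac{\nabla f_B(0)}c,\qquad
h=\frac{\nabla f_B(x_t^i)-\nabla f_B(x_t)}c.
$$

Let $\mathbb E_t$ denote expectation given the earlier epochs. The first two facts and Assumption 3.2 imply

$$
\mathbb E_t\|e\|^2\le\frac{(1-\tau)^2}2r_t^2,\qquad\mathbb E_t\zeta=0,\qquad\mathbb E_t\|\zeta\|^2=\tau^2R^2.
$$

Since $\nabla f_B$ is $(L+\delta)$-Lipschitz, also $\|h\|\le\tau u_t$. Minkowski's inequality gives

$$
\mathbb E_t\|\zeta+h-\tau x_t\|^2\le\tau^2\bigl(R^2+r_t^2+2u_t(R+r_t)+u_t^2\bigr).
$$

Apply Lemma A.2 in each coordinate, with $\zeta+h$ in place of $\zeta$, and sum. This yields

$$
\mathbb E_t\bigl\langle\nabla V(x_t),\operatorname{sign}(\nabla f_B(x_t^i))\bigr\rangle
\ge\frac\tau{1+\tau}\bigl(r_t^2-R^2-2u_t(R+r_t)-u_t^2\bigr).
$$

Now use (A.16) for the whole epoch. Because $\sqrt d\,S_t\le\tau u_t$ and $\tau\le1$,

$$
\mathbb E_tV(x_{t+1})\le V(x_t)-\frac{\tau S_t}{1+\tau}\bigl(r_t^2-R^2-2u_tR-4u_tr_t-2u_t^2\bigr).
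$$

Let $\mathcal E^2$ and $U^2$ be the $S_t$-weighted averages of $\mathbb Er_t^2$ and $u_t^2$, and let $J^2=2V(x_0)/(\tau\sum_tS_t)$. Telescoping and Cauchy–Schwarz give

$$
\mathcal E^2\le R^2+2UR+4U\mathcal E+2U^2+J^2.
$$

Thus $(\mathcal E-2U)^2\le(R+3U+J)^2$, so $\mathcal E\le R+J+5U$. This is (4.1).

Finally, $\chi_b>0$ is equivalent to $8\nu_b\delta^2<6L\mu-L^2-\mu^2$. For $L\ge\mu$, the right side is positive exactly when $L/\mu<\kappa_*$. Together with $\nu_b\le1/b$, this proves (4.2). ∎

### A.3 Proof of Proposition 4.2

Again take $x_*=0$. By (A.15), Assumption 3.2 and $\sigma_*=0$, every batch satisfies

$$
\nabla f_B(x)=c(x+e),\qquad\|e\|^2\le\frac{1-\vartheta}2\|x\|^2.
$$

If $x_j(x_j+e_j)\le0$, then $|x_j|\le|e_j|$. Therefore

$$
\langle\nabla V(x),\operatorname{sign}(\nabla f_B(x))\rangle\ge\|x\|^2-2\|e\|^2\ge\vartheta\|x\|^2.
$$

Consider one step $x\mapsto x^+$ of size $\gamma$. If $\|x\|\ge3\sqrt d\,\gamma/\vartheta$, then (A.16) gives $V(x^+)\le V(x)-\vartheta\gamma\|x\|^2/2$. Since $\|x\|\ge\|x\|_3$, concavity of the cube root gives $\|x^+\|_3\le\|x\|_3-\vartheta\gamma/2$. Otherwise, $\|x^+\|_3\le\|x\|+\sqrt d\,\gamma\le4\sqrt d\,\gamma/\vartheta$.

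Number the inner steps consecutively. Let $\rho_k$ be the $\ell_3$ norm of iterate $k$, and let $\eta_k=\gamma_0/\sqrt{k+1}$. Iterating the two cases gives

$$
\rho_K\le\max\left\{\rho_0-\frac\vartheta2\sum_{j<K}\eta_j,\ \ \max_{k<K}\left(\frac{4\sqrt d\,\eta_k}\vartheta-\frac\vartheta2\sum_{k<j<K}\eta_j\right)\right\}.
$$

For large $K$, the first term and all terms with $k\le K/2$ are negative. The remaining terms are at most $O(K^{-1/2})$. Taking $K=mt$ and using $\|x\|\le d^{1/6}\|x\|_3$ completes the proof. ∎
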